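# ADAPTATION TO THE DENSITY GENERATOR AND EXACT MINIMAX RISK FOR WELL-CONDITIONED SPARSE PRECISION MATRICES OF ELLIPTICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We estimate, up to scale, the precision matrix of a $p$-dimensional elliptical distribution from $n$ observations. The location and the radial law are unknown, no moments are assumed, and the eigenvalues of the scatter matrix lie in a known interval $[\underline k,\overline k]$. We show that, for large $n$ and $p$, any estimator based on $(1-\varepsilon)n$ Gaussian observations can be converted into one whose risk at every such elliptical law is at most $1+\varepsilon$ times the Gaussian risk, plus $O(\log(np)/n)$. This holds for Stein's loss, the score matching loss and the squared Frobenius loss of the scatter matrix. We then show that the minimax squared Frobenius risk for precision matrices with at most $s$ nonzero off-diagonal entries is
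$$(2+o(1))\,\frac{p+s\log(p^2/s)}{\underline k^2\,n},$$
provided $s=o(p^2)$, $(1+s/p)\log(p^2/s)=o(n)$ and $\log n=o(p)$. The dimension may exceed $n$, and the maximal degree of the graph is unrestricted. The estimators are randomized and are not computationally efficient.

*Keywords and phrases:* Elliptical distribution, adaptive estimation, sparse precision matrix, exact minimax constant, aggregation.

## 1. Introduction.

We study how much accuracy is lost in estimating a large precision matrix when the Gaussian model is enlarged to the elliptical model. The larger model has an unknown function parameter, the density generator, and allows arbitrarily heavy tails. In fixed dimension the question belongs to the theory of adaptive and efficient estimation; see Bickel (1982) [4] and Hallin, Oja and Paindaveine (2006) [13]. That theory gives exact asymptotic variances. We seek similarly exact answers in high dimensions.

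Bhattacharyya and Bickel [3] proposed to estimate the generator and insert it in a penalized likelihood. Part (b) of their main result, Theorem 6, bounds the Frobenius error by $O_P(\sqrt{p+s}\,\sigma_2(p,n))$ when the precision matrix has $s$ nonzero off-diagonal entries. The factor $\sigma_2$ is defined implicitly by the tails of the data and of an assumed consistent initial estimator. The distribution must be a Gaussian scale mixture with a regular generator, and the proof takes $\sqrt{p+s}\,\sigma_2\to0$.

For Gaussian data, Rothman et al. (2008) [23] obtained squared error of order $(p+s)\log p/n$. Cai, Liu and Zhou (2016) [5] found minimax rates under row sparsity. For elliptical data, Goes, Lerman and Nadler (2020) [11] attained the Gaussian rate for sparse scatter matrices by thresholding the estimator of Tyler [25]. Lau and Ramachandran (2025) [17] proved optimal rates for Tyler's estimator without structure. Lu and Feng (2025) [20] estimated sparse precision matrices from spatial signs, with entrywise error of order $\sqrt{\log p/n}+p^{-1/2}$, under conditions on the inverse radius and on the rows of the matrix. Feng (2026) [9] gives a recent account of this approach. These results leave the leading constant of the risk undetermined.

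Exact constants are known for sparse normal means, by Donoho et al. (1992) [7]. They are also known for sparse regression with isotropic Gaussian design, by Su and Candès (2016) [24] and Guo et al. (2024) [12]. To obtain such a constant in the elliptical model, one must remove the location and the generator at almost no cost. For example, taking differences of disjoint pairs already loses half of the sample.

### 1.1. *Contributions and Outline of the Paper.*

1. We convert an arbitrary Gaussian estimator into an elliptical one, losing only a fraction $\varepsilon$ of the sample, a factor $1+\varepsilon$ in risk and a small additive term (Theorem 2). The comparison holds at each well-conditioned matrix, for three standard losses, and uses no sparsity. The tools are in Section 3.
2. We replace the bound in Theorem 6(b) of [3] by an explicit risk bound (Theorem 3). It needs no initial estimator, tail condition, smoothness or scale mixture representation. The Gaussian estimator that we convert is built in Section 4.
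3. We show that the leading constant of this bound is optimal under the growth conditions (2.3), even if the location and the generator of a scale mixture are known (Theorem 4).

The results are stated in Section 2 and proved in Section 5. Section 6 treats other structural assumptions. We do not address parts (a) and (c) of Theorem 6 of [3], which concern estimation of the location and of the generator.

## 2. Elliptical Distributions and Main Results.

**Definition 1.** A random vector $X\in\mathbb R^p$ is *elliptical* with location $\mu$ and precision matrix $\Omega=\Sigma^{-1}$ if
$$X=\mu+R\,\Sigma^{1/2}u,$$
where $u$ is uniform on the unit sphere and $R>0$ is independent of $u$.

When $X$ has a density, specifying its generator is the same as specifying the law of $R$. The *consistent* families used in [3] are the Gaussian scale mixtures $X=\mu+\xi^{-1/2}Y$, with $Y\sim N(0,\Sigma)$ and $\xi>0$ independent of $Y$ [16].

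We observe independent copies $X_1,\dots,X_n$ of $X$. A constant can be moved between $R$ and $\Sigma^{1/2}$, so $\Omega$ is identified only up to a positive factor. Our losses take this into account.

### 2.1. *Some Notation.*

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The entries of $\Omega$ are $\omega_{jk}$, and $d_j$ is the number of nonzero off-diagonal entries in its $j$th column. Put $h_j=d_j\log(ep/d_j)$, with $h_j=0$ if $d_j=0$.

The losses of an action $A\in\mathbb R^{p\times p}$ are
$$
\begin{aligned}
D_0(A,\Omega)&=\|A-\Omega\|_F^2, & D_1(A,\Omega)&=\operatorname{tr}(A\Sigma)-\log\det(A\Sigma)-p,\\
D_2(A,\Omega)&=\|\Sigma^{1/2}(A-\Omega)\|_F^2, & D_3(A,\Omega)&=\|A^{-1}-\Sigma\|_F^2 .
\end{aligned}
$$
Here $D_1$ is Stein's loss and $D_2$ is the score matching loss. For $D_1$ and $D_3$, actions are symmetric positive definite. The loss up to scale is
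$$\overline D(A,\Omega)=\inf_{t>0}D(tA,\Omega).$$
Estimators may be randomized, in both the upper and the lower bounds.

### 2.2. *Main Results.*

Fix known constants $0<\underline k<\overline k<\infty$ and let $\kappa=\overline k/\underline k$. We use the two structural assumptions of [3].

(A1) The eigenvalues of $\Sigma$ lie in $[\underline k,\overline k]$.

(A2) $\sum_j d_j\le s$.

Let $\mathcal K$ be the set of $\Omega$ satisfying (A1), and $\mathcal K(s)$ the set satisfying both. Unless stated otherwise, $c$, $C$ and $n_0$ denote positive constants that depend only on $\varepsilon,\underline k,\overline k$.

**Theorem 2.** *Let $D\in\{D_1,D_2,D_3\}$, $\varepsilon\in(0,1/2)$, $n,p\ge n_0$ and $m=\lfloor(1-\varepsilon)n\rfloor$. Let $\check\Omega$ be any estimator based on $m$ observations. Let $r(\Omega)=\mathbb E\,\overline D(\check\Omega,\Omega)$ be its risk when they are independent $N(0,\Omega^{-1})$. Then there is an estimator $\hat\Omega$ based on $X_1,\dots,X_n$ such that*
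$$\mathbb E\,\overline D(\hat\Omega,\Omega)\le(1+\varepsilon)\,r(\Omega)+C\,\frac{\log(np)}n \tag{2.1}$$
*for every $\Omega\in\mathcal K$, every $\mu$ and every law of $R$.*

For $D_0$, comparison with $D_2$ gives (2.1) only with an extra factor $\kappa$. For sparse matrices we nevertheless obtain the exact constant under $D_0$.

**Theorem 3.** *Let $\varepsilon\in(0,1/2)$ and $n,p\ge n_0$. There is an estimator $\hat\Omega$, tuned only by $\varepsilon,\underline k,\overline k$, such that for every $\Omega\in\mathcal K$, every $\mu$ and every law of $R$,*
$$\mathbb E\,\overline D_0(\hat\Omega,\Omega)\le\frac{2(1+\varepsilon)\|\Omega\|}{n}\sum_{j=1}^p\omega_{jj}(1+h_j)+C\,\frac{\sum_jd_j+\log(np)}{n}. \tag{2.2}$$

**Theorem 4.** *Let $n,p\to\infty$ with*
$$1\le s=o(p^2),\qquad (1+s/p)\log(p^2/s)=o(n),\qquad \log n=o(p). \tag{2.3}$$
*Then*
$$\inf_{\hat\Omega}\ \sup_{\Omega\in\mathcal K(s),\,\mu,\,R}\mathbb E\,\overline D_0(\hat\Omega,\Omega)=(2+o(1))\,\frac{p+s\log(p^2/s)}{\underline k^2\,n}. \tag{2.4}$$
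*The same formula holds when $\mu$ is known and the data follow a Gaussian scale mixture with any known mixing law.*

Thus, under (2.3), knowing the location and the generator of a consistent family does not change the minimax risk to first order. The estimator of Theorem 3 comes asymptotically within a factor $1+\varepsilon$ of this risk without using $s$.

## 3. Inference I: Removing the Location and the Generator.

The plan is to generate many artificial samples from the data, one of which is exactly Gaussian. Its position in the list is unknown, but the logarithm of that position is small. We apply $\check\Omega$ to every sample and select among the results on held-out data. Enumerating missing information and then selecting is also the pattern of the compression schemes of Ashtiani et al. [1].

Let $q=\lceil8/\varepsilon\rceil$ and $F=\lfloor n/((q+1)(q+3))\rfloor$. A *block* consists of $q+1$ observations and a *fold* consists of $F$ blocks. We form $q+3$ disjoint folds. For large $n_0$ we have $p>q$, $F\ge cn$ and $q^2F\ge m$.

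A *pilot* is a symmetric matrix $P$ with eigenvalues in $[\kappa^{-2},\kappa^2]$. Define
$$\gamma_P=\frac p{\operatorname{tr}(P\Sigma)},\qquad \Delta_P=\gamma_P\Sigma^{1/2}P\Sigma^{1/2}-I .$$
Then $\operatorname{tr}\Delta_P=0$, and the eigenvalues of $I+\Delta_P$ lie in $[c,C]$. The number $\gamma_P$ belongs to $[\kappa^{-2}/\overline k,\kappa^2/\underline k]$. Let $\Gamma$ be a grid of mesh $1/(np)$ in this interval, so that $|\Gamma|\le Cnp$.

For $t>0$ and $N_t=t\Sigma^{1/2}P\Sigma^{1/2}-I$ we have $\Delta_P=N_t-p^{-1}\operatorname{tr}(N_t)(I+\Delta_P)$. Since $|\operatorname{tr}N_t|\le\sqrt p\,\|N_t\|_F$, this gives
$$\|\Delta_P\|_F^2\le C\,\overline D_0(P,\Omega). \tag{3.1}$$
We also use the following standard identities, for $u$ uniform on the sphere and $B$ symmetric with trace zero:
$$\mathbb E\,u^TBu=0,\qquad \mathbb E(u^TBu)^2=\frac{2\|B\|_F^2}{p(p+2)}. \tag{3.2}$$

### 3.1. *The Subspace of a Block.*

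The differences $X_i-X_{q+1}$, $i\le q$, within a block are almost surely linearly independent. Let $U$ be a $q\times p$ matrix whose rows form an orthonormal basis of their span. This span has the Grassmannian law studied by Chikuse [6] and by Auderset, Mazza and Ruh [2]. The case $q=1$ is the symmetrization used by Dümbgen [8].

Let $H$ be an independent $q\times q$ matrix with density proportional to $|\det H|^{p-q}\exp(-\|H\|_F^2/2)$. For positive definite $A$, let $\mathsf P_{U,A}$ be the conditional law of $H(UAU^T)^{-1/2}$ given $U$.

**Lemma 5.** *(a) If $T\sim\mathsf P_{U,\Omega}$ given $U$, then the rows of $TU$ are independent $N(0,\Sigma)$.*

*(b) If $P$ is a fixed pilot and $\gamma\in\Gamma$ is nearest to $\gamma_P$, then*
$$\mathbb E\,\mathrm{KL}(\mathsf P_{U,\Omega}\,\|\,\mathsf P_{U,\gamma P})\le C\|\Delta_P\|_F^2/p+C/n^2 .$$

PROOF. (a) The matrix $Q=(U\Omega U^T)^{-1/2}U\Omega^{1/2}$ has orthonormal rows. They span the differences of the vectors $\Omega^{1/2}(X_i-\mu)$, whose joint law is invariant under a common rotation. So the row space of $Q$ is uniform.

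The law of $H$ is invariant under orthogonal multiplication, and $HH^T$ is standard Wishart with $p$ degrees of freedom. Hence $HQ$ has the law of $(HH^T)^{1/2}Q'$, where $Q'$ is an independent uniform orthonormal frame. This is the polar decomposition of a standard Gaussian matrix. Finally, $TU=HQ\Sigma^{1/2}$.

(b) Up to a constant not depending on $A$, the density of $\mathsf P_{U,A}$ is
$$\det(UAU^T)^{p/2}\,|\det T|^{p-q}\exp\{-\operatorname{tr}(TUAU^TT^T)/2\}.$$
Since $\mathbb EH^TH=pI$, the divergence equals $\frac p2(\operatorname{tr}\Theta-\log\det\Theta-q)$, where
$$\Theta=(\gamma/\gamma_P)(I+Q\Delta_PQ^T).$$
The eigenvalues of $\Theta$ lie in $[c,C]$. The divergence is therefore at most
$$Cp\|\Theta-I\|_F^2\le Cp\|Q\Delta_PQ^T\|_F^2+C/n^2.$$
Let $x$ be independent and uniform on the sphere of $\mathbb R^q$. Every symmetric $q\times q$ matrix $N$ satisfies $\|N\|_F^2\le C\,\mathbb E(x^TNx)^2$. As $Q^Tx$ is uniform on the sphere of $\mathbb R^p$, (3.2) completes the proof. □

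### 3.2. *A List Containing a Gaussian Sample.*

The next lemma is the Poisson functional representation of Li and El Gamal [19]. An earlier result of this kind is due to Harsha et al. [14]. We recall the proof.

**Lemma 6.** *Let $\mathsf P\ll\mathsf Q$ and let $T_1,T_2,\dots$ be independent with law $\mathsf Q$. Using additional independent randomness, one can define an index $J$ with $T_J\sim\mathsf P$ and $\mathbb E\log J\le\mathrm{KL}(\mathsf P\|\mathsf Q)+1$.*

PROOF. Let $f=d\mathsf P/d\mathsf Q$, and let $\tau_1<\tau_2<\cdots$ be the points of an independent unit Poisson process. The points $(\tau_k/f(T_k),T_k)$ with $f(T_k)>0$ form a Poisson process of intensity $dt\otimes\mathsf P$. Let $J$ index the point with the smallest first coordinate, and call this coordinate $\theta$. Then $T_J\sim\mathsf P$, and $\theta$ is an independent standard exponential variable.

Given $(\theta,T_J)$, the remaining points $(\tau_k,T_k)$ are Poisson with intensity at most $dt\otimes\mathsf Q$. Thus $\mathbb E[J-1\mid\theta,T_J]\le\theta f(T_J)$. Jensen's inequality gives
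$$\mathbb E\log J\le\mathbb E_{\mathsf P}\log(1+f)\le \mathbb E_{\mathsf P}\log f+\mathbb E_{\mathsf P}(1/f),$$
and the last term is at most one. □

Take $q$ folds and pilots $P_1,\dots,P_q$. An *artificial sample* is generated as follows.

1. Draw $\gamma_1,\dots,\gamma_q$ independently and uniformly from $\Gamma$.
2. For each block $b$ of fold $l$, draw independently $T_b\sim\mathsf P_{U_b,\gamma_lP_l}$.
3. Stack the matrices $T_bU_b$ and keep the first $m$ rows.

Let $Y^{(1)},Y^{(2)},\dots$ be artificial samples, independent given the data and the pilots.

**Lemma 7.** *Suppose that $P_l$ is independent of fold $l$ and $\mathbb E\|\Delta_{P_l}\|_F^2\le\rho$ for each $l$. There is a random index $J$ such that the rows of $Y^{(J)}$ are independent $N(0,\Sigma)$ and*
$$\mathbb E\log J\le C\{n\rho/p+\log(np)\}.$$
*The index is a function of $\Omega$, these folds, the pilots, the simulated matrices and independent randomness.*

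PROOF. Condition on the folds and the pilots. Let $\mathsf Q$ be the law of the family $(T_b)$ in steps 1 and 2, and let $\mathsf P=\bigotimes_b\mathsf P_{U_b,\Omega}$. Apply Lemma 6. By Lemma 5(a) and independence of the blocks, $Y^{(J)}$ has the stated unconditional law.

Let $\gamma_l^*\in\Gamma$ be nearest to $\gamma_{P_l}$. Retaining a single component of the mixture $\mathsf Q$ gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le q\log|\Gamma|+\sum_{l=1}^q\ \sum_{b\in\text{fold }l}\mathrm{KL}(\mathsf P_{U_b,\Omega}\|\mathsf P_{U_b,\gamma_l^*P_l}).$$
There are at most $n$ summands. Bound the expectation of each by Lemma 5(b), conditioning on its own pilot. □

### 3.3. *Selection from the List.*

Fix $D\in\{D_1,D_2,D_3\}$. For $D_1$ and $D_3$, call an action *bounded* if it lies in $\mathcal K$. For $D_2$, call it bounded if $\|A\|\le2/\underline k$.

**Lemma 8.** *From any action $A$ one can compute a set $\mathcal L(A)$ of at most $Cnp$ bounded actions such that, for all $\Omega\in\mathcal K$,*
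$$\min_{A'\in\mathcal L(A)}D(A',\Omega)\le\overline D(A,\Omega)+C/n .$$

PROOF. We first discretize the scale.

- For $D_1$, normalize $\operatorname{tr}A=p$. Then $D_1(tA,\Omega)$ is minimized at some $t\in[1/\overline k,1/\underline k]$.
- For $D_2$, normalize $\|A\|_F^2=p$, the case $A=0$ being trivial. The infimum over $t>0$ equals the minimum over $t\in[0,1/\underline k]$.
- For $D_3$, normalize $\|A^{-1}\|_F^2=p$. Then $D_3(A/t,\Omega)$ is minimized at some $t\in(0,\overline k]$.

In each case the loss is $Cp$-Lipschitz in $t$ on the stated interval. A grid of mesh $1/(np)$ therefore loses at most $C/n$.

We next make each resulting action $A$ bounded without increasing its loss. For $D_3$, project $A^{-1}$ in Frobenius norm onto the symmetric matrices with eigenvalues in $[\underline k,\overline k]$.

For $D_1$, clip the eigenvalues of $A$ to $[1/\overline k,1/\underline k]$. An eigenpair $(a,x)$ contributes $a\,x^T\Sigma x-\log a$ to the loss, and this convex function of $a$ is minimized in that interval.

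For $D_2$, set to zero the singular values exceeding $2/\underline k$. A corresponding unit right singular vector $x$ satisfies
$$|\Sigma^{1/2}(A-\Omega)x|\ge\underline k^{-1/2}\ge|\Sigma^{1/2}\Omega x|,$$
so the loss does not increase. □

Each of the three losses has the form
$$D(A,\Omega)=\langle G(A)-G(\Omega),\Sigma\rangle+G_0(A)-G_0(\Omega). \tag{3.3}$$
The pair $(G(A),G_0(A))$ is, respectively,
$$(A,\,-\log\det A),\qquad (AA^T,\,-2\operatorname{tr}A),\qquad(-2A^{-1},\,\|A^{-1}\|_F^2).$$
Take one difference $Z_b$ from each block of a held-out fold. For a pilot $P$, form the Tyler-type average
$$\hat S=\frac pF\sum_{b=1}^F\frac{Z_bZ_b^T}{Z_b^TPZ_b}.$$
The next proof follows the usual argument for penalized hold-out selection [21].

**Lemma 9.** *Fix a pilot $P$ and write $\gamma=\gamma_P$. Let $A_1,A_2,\dots$ be fixed, each a bounded action divided by an element of $\Gamma$. Suppose $\sum_ie^{-\lambda_i}\le1$. For a suitable constant $K_0$, a minimizer $\hat A$ of*
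$$\langle G(A_i),\hat S\rangle+G_0(A_i)+K_0\lambda_i/F$$
*satisfies, for every $i$,*
$$\mathbb E\,D(\gamma\hat A,\Omega)\le(1+\varepsilon/2)\,D(\gamma A_i,\Omega)+C\frac{1+\lambda_i}n+C\frac{\|\Delta_P\|_F^2}{p^2}.$$

PROOF. A minimizer exists, since the first two terms are bounded in $i$ and $\lambda_i\to\infty$. Write $\Delta=\Delta_P$ and $L_i=D(A_i,\Omega/\gamma)$. By (3.3), the criterion equals $L_i+\zeta_i+K_0\lambda_i/F$ up to a term not depending on $i$, where
$$\zeta_i=\langle G(A_i)-G(\Omega/\gamma),\hat S-\gamma\Sigma\rangle .$$
Fix $i$ and put
$$B=\gamma\Sigma^{1/2}\{G(A_i)-G(\Omega/\gamma)\}\Sigma^{1/2},\qquad B_0=B-\frac{\operatorname{tr}B}p(I+\Delta).$$
On the matrices in question, $G$ is bounded in operator norm and Lipschitz in Frobenius norm. Also $L_i\ge c\|A_i-\Omega/\gamma\|_F^2$. Therefore $B_0$ is symmetric, with
$$\operatorname{tr}B_0=0,\qquad\|B_0\|\le C,\qquad\|B_0\|_F^2\le CL_i.$$

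The direction $u$ of $\Omega^{1/2}Z_b$ is uniform. So $\zeta_i$ is an average of $F$ independent copies of
$$\chi=\frac{p\,u^TBu}{1+u^T\Delta u}-\operatorname{tr}B=\frac{p\,u^TB_0u}{1+u^T\Delta u}.$$
The denominator is at least $c$. Set $\alpha=\varepsilon/20$. Subtracting the mean-zero variable $p\,u^TB_0u$ and using (3.2), we get
$$|\mathbb E\chi|\le Cp\,\mathbb E|u^TB_0u|\,|u^T\Delta u|\le\frac Cp\|B_0\|_F\|\Delta\|_F\le\alpha L_i+\frac{C\|\Delta\|_F^2}{p^2}.$$

Let $z\sim N(0,I_p)$. Since $\mathbb E|z|^{2k}\ge p^k$, every even moment of $p\,u^TB_0u$ is at most that of $z^TB_0z$. By symmetrization and the moment generating function of a Gaussian quadratic form, for $|t|\le c$,
$$\mathbb Ee^{t(\chi-\mathbb E\chi)}\le\mathbb E\cosh(2t\chi)\le\mathbb E\cosh(Ct\,z^TB_0z)\le e^{Ct^2L_i}.$$
Choose a constant $t>0$ in this range with $Ct\le\alpha$, and set $K_0=1/t$. The variable
$$W=\sup_i\{|\zeta_i-\mathbb E\zeta_i|-\alpha L_i-K_0\lambda_i/F\}$$
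satisfies $\mathbb Ee^{tFW}\le2\sum_ie^{-\lambda_i}\le2$. Hence $\mathbb EW\le C/n$. Comparing the criterion at $\hat A$ and at $A_i$ gives
$$(1-2\alpha)D(\hat A,\Omega/\gamma)\le(1+2\alpha)L_i+2K_0\lambda_i/F+2W+C\|\Delta\|_F^2/p^2 .$$
Take expectations. Each loss is jointly homogeneous in its two arguments and $\gamma\in[c,C]$, so multiplying both arguments by $\gamma$ gives the claim. □

## 4. Inference II: Sparse Precision Matrices from Gaussian Data.

We need a Gaussian estimator whose $D_2$ risk has the right constant without any restriction on the degrees.

**Proposition 10.** *Let $\varepsilon\in(0,1/2)$ and $m,p\ge n_0$. There is an estimator $\check\Omega$, based on $m$ independent $N(0,\Sigma)$ vectors, such that for all $\Omega\in\mathcal K$,*
$$\mathbb E\,D_2(\check\Omega,\Omega)\le\frac{2(1+\varepsilon)}m\sum_j\omega_{jj}(1+h_j)+\frac Cm\sum_jd_j .$$

We estimate each column by regression, as in Meinshausen and Bühlmann [22]. Supports are combined by sequential exponential weights, using the telescoping argument for mirror averaging of Juditsky, Rigollet and Tsybakov [15]. In place of the weighted mean we use an iterate that moves slowly in the directions of the candidates. This allows us to treat columns that cannot be estimated consistently.

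Fix $j$ and an integer $\nu\ge12$, to be chosen according to $\varepsilon$. Put $a=\nu-3$. Set aside two groups of $m_1=\lfloor m/\nu\rfloor$ observations. Arrange the rest as the rows of $\nu\times p$ matrices $V_1,\dots,V_N$. For large $m$ we have $aN\ge(1-6/\nu)m$.

Write $v(w)=w^T\Sigma w$, and define
$$\mathcal W=\{w:w_j=1,\ |w|^2\le\kappa\},\qquad w^\circ=\Omega e_j/\omega_{jj}.$$
Both $e_j$ and $w^\circ$ belong to $\mathcal W$. For $w_j=1$ let
$$\ell(w)=\log\{\omega_{jj}v(w)\}=\log\{1+\omega_{jj}\,v(w-w^\circ)\}.$$
On $\mathcal W$ we have $c|w-w^\circ|^2\le\ell(w)\le C|w-w^\circ|^2$. If $w_j=1$ and $w\notin\mathcal W$, then $v(w)>\overline k$, so $\ell(w)\ge\ell(e_j)$.

### 4.1. *Initial Estimates.*

For $S\subset\{1,\dots,p\}\setminus\{j\}$ with $1\le|S|\le m_1/2$, regress coordinate $j$ on the coordinates in $S$ by least squares in the first group. Subtract the coefficient vector from $e_j$ and project onto $\mathcal W$. Call the result $u_S$. For all other $S$, put $u_S=e_j$.

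Let $S^\circ$ be the true neighborhood of $j$. If $1\le d_j\le m_1/2$, the least squares coefficients on $S^\circ$ have mean squared error $\operatorname{tr}(\Sigma_{S^\circ S^\circ}^{-1})/\{\omega_{jj}(m_1-d_j-1)\}$. For larger $d_j$ we use that $\mathcal W$ is bounded. In all cases,
$$\mathbb E\,\ell(u_{S^\circ})\le Cd_j/m. \tag{4.1}$$

### 4.2. *Aggregation of the Initial Estimates.*

Let $V$ be distributed as $V_1$. For $w,u\in\mathcal W$ and $x=u-w$, put
$$\beta=\frac{x^T\Sigma w}{v(w)},\qquad\hat\beta=\frac{(Vx)^TVw}{|Vw|^2},\qquad\psi=\Big(\frac{|Vw|}{|Vu|}\Big)^a .$$

**Lemma 11.** *We have $\mathbb E\hat\beta=\beta$ and $\mathbb E\hat\beta^2\le C$. There are constants $K,c_0>0$ such that, for all $w,u\in\mathcal W$,*
$$\mathbb E\psi\le1-a\beta+K\beta^2-c_0|x|^2 .$$

PROOF. There are independent $Z,Z'\sim N(0,I_\nu)$ with
$$Vw=v(w)^{1/2}Z,\qquad Vx=v(w)^{1/2}(\beta Z+\tau Z').$$
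Here $\beta^2+\tau^2=v(x)/v(w)$ lies between $c|x|^2$ and $C$. Thus $\mathbb E\hat\beta=\beta$ and $\mathbb E\hat\beta^2=\beta^2+\tau^2/(\nu-2)$.

On $\mathbb R^\nu$, the function $|y|^{-a}$ has distributional Laplacian $-a|y|^{-a-2}$, which is locally integrable because $a+2=\nu-1$. The heat equation gives
$$f(t):=\mathbb E\frac{|Z|^a}{|Z+\sqrt tZ'|^a}=1-\frac a2\int_0^t\mathbb E\frac{|Z|^a}{|Z+\sqrt rZ'|^{a+2}}\,dr .$$
The integrand is bounded away from zero for bounded $r$. So $f(t)\le1-ct$ for $t\le C$. If $|\beta|\le1/2$, it follows that
$$\mathbb E\psi=(1+\beta)^{-a}f\big(\tau^2/(1+\beta)^2\big)\le1-a\beta+C\beta^2-c\tau^2,$$
which implies the claim. If $|\beta|>1/2$, Hölder's inequality and $a<\nu$ give $\mathbb E\psi\le C$. Since $\beta$ and $x$ are bounded, the claim then holds after increasing $K$. □

Give each nonempty $S$ the weight
$$\pi(S)=\frac{2^{-|S|}}{\log p}\binom{p-1}{|S|}^{-1},$$
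and give the remaining mass to $\emptyset$. Define probability weights
$$\pi_t(S)\propto\pi(S)\prod_{i<t}|V_iu_S|^{-a}.$$
Start at $w^{(1)}=e_j$. Let $x_{t,S},\beta_{t,S},\hat\beta_{t,S},\psi_{t,S}$ be the quantities above for $(w,u,V)=(w^{(t)},u_S,V_t)$. For a small constant $\eta>0$, put
$$\theta_t=\eta\sum_S\pi_t(S)\,(a-K\hat\beta_{t,S})\,x_{t,S}.$$
Set $w^{(t+1)}=w^{(t)}+\theta_t$ if this vector is in $\mathcal W$, and $w^{(t+1)}=e_j$ otherwise. Finally, draw $\hat w$ uniformly from $w^{(1)},\dots,w^{(N)}$.

**Lemma 12.** *For a sufficiently small constant $\eta$ and every $S$,*
$$\mathbb E\,\ell(\hat w)\le\mathbb E\,\ell(u_S)+\frac{2\log(1/\pi(S))+\ell(e_j)/\eta}{aN}.$$

PROOF. Resetting to $e_j$ does not increase $\ell$. From $\log(1+y)\le y$ we obtain
$$\ell(w^{(t+1)})\le\ell(w^{(t)})+2\,\theta_t^T\Sigma w^{(t)}/v(w^{(t)})+C|\theta_t|^2 .$$
Let $\mathbb E_t$ be expectation given the first group and $V_1,\dots,V_{t-1}$. By Jensen's inequality and the first part of Lemma 11,
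$$\ell(w^{(t)})-\mathbb E_t\ell(w^{(t+1)})\ge2\eta\sum_S\pi_t(S)\{-a\beta_{t,S}+K\beta_{t,S}^2-C\eta|x_{t,S}|^2\}.$$
Take $C\eta\le c_0$. By the second part of Lemma 11, the right side is at least
$$2\eta\Big(\mathbb E_t\sum_S\pi_t(S)\psi_{t,S}-1\Big)\ge2\eta\,\mathbb E_t\log\sum_S\pi_t(S)\psi_{t,S}.$$
Because $\pi_{t+1}(S)\propto\pi_t(S)\psi_{t,S}$, these logarithms add up to $\log\sum_S\pi(S)\prod_t\psi_{t,S}$. Sum over $t$, keep a single $S$, and use $\ell\ge0$. This gives
$$\frac{\ell(e_j)}{2\eta}\ge\log\pi(S)+\sum_{t=1}^N\mathbb E\log\psi_{t,S}.$$
Since $\mathbb E_t\log\psi_{t,S}=\frac a2\{\ell(w^{(t)})-\ell(u_S)\}$, the lemma follows. □

### 4.3. *Proof of Proposition 10.*

Apply Lemma 12 with $S=S^\circ$. If $d_j=0$, then $u_\emptyset=e_j=w^\circ$ and $\pi(\emptyset)\ge1-1/\log p$. Hence
$$\mathbb E\,\ell(\hat w)\le C/(m\log p). \tag{4.2}$$
If $d_j\ge1$, then $\log(1/\pi(S^\circ))\le h_j+d_j+\log\log p$ and $h_j\ge\log p$. Together with (4.1), this gives for large $p$
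$$\mathbb E\,\ell(\hat w)\le\frac{1+1/\nu}{1-6/\nu}\cdot\frac{2h_j}m+\frac{Cd_j}m. \tag{4.3}$$

It remains to scale the column. Let $\mathcal A=\{|\hat w-e_j|^2\le1/m\}$. On $\mathcal A$, put $\bar w=e_j$ and let $\mathcal I$ index all $m$ observations $Y_i$. Otherwise, put $\bar w=\hat w$ and let $\mathcal I$ index the second group. Define the $j$th column of $\check\Omega$ as
$$\check\omega_j=\frac{|\mathcal I|-2}{\sum_{i\in\mathcal I}(Y_i^T\bar w)^2}\,\bar w=:\zeta\,\frac{\bar w}{v(\bar w)} .$$
Expanding the square and using $\bar w_j=1$, we find
$$v(\check\omega_j-\Omega e_j)=\omega_{jj}\{1-e^{-\ell(\bar w)}+e^{-\ell(\bar w)}(\zeta-1)^2\}\le\omega_{jj}\{\ell(\bar w)+(\zeta-1)^2\}.$$
The variable $(k-2)/\chi^2_k$ has mean one and variance $2/(k-4)$. The second group is independent of $\hat w$, so
$$\mathbb E(\zeta-1)^2\le\frac2{m-4}+\frac Cm\,\mathbb P(\mathcal A^c).$$

If $d_j=0$, then $\ell(\bar w)\le\ell(\hat w)$. Also, (4.2) and Markov's inequality give $\mathbb P(\mathcal A^c)\le C/\log p$. The risk of this column is therefore at most $2(1+\varepsilon)\omega_{jj}/m$ for large $m,p$.

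If $d_j\ge1$, we use that $y\mapsto\sqrt{\log(1+y^2)}$ is 1-Lipschitz. As $|\bar w-\hat w|^2\le1/m$, this gives $\ell(\bar w)\le(1+1/\nu)\ell(\hat w)+C/m$. Choose $\nu$ with $(1+1/\nu)^2/(1-6/\nu)\le1+\varepsilon$. By (4.3), the risk of this column is at most $2(1+\varepsilon)\omega_{jj}h_j/m+Cd_j/m$.

Summing over $j$ proves the proposition. □

## 5. Inference III: Combined Approach and Theory.

### 5.1. *The Procedure.*

One *round* takes $q$ folds, pilots $P_1,\dots,P_q$ and a held-out fold. Each $P_l$ must be independent of fold $l$. The held-out fold must be independent of the $q$ folds and the pilots jointly. The steps are as follows.

(1) Generate the artificial samples $Y^{(1)},Y^{(2)},\dots$ of Section 3.2.

(2) For each $k$, form the candidates $A/\gamma'$ with $A\in\mathcal L(\check\Omega(Y^{(k)}))$ and $\gamma'\in\Gamma$. There are at most $N_0=C(np)^2$ of them. Give each the penalty $\lambda=\log(2N_0k^2)$, so that $\sum e^{-\lambda}\le1$ over the whole list.

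(3) Select $\hat A$ on the held-out fold by Lemma 9, with $P=P_1$.

If $\check\Omega$ is randomized, use independent randomness for each $k$.

**Lemma 13.** *If $\mathbb E\|\Delta_{P_l}\|_F^2\le\rho$ for all $l$, then*
$$\mathbb E\,D(\gamma_{P_1}\hat A,\Omega)\le(1+\varepsilon/2)\,r(\Omega)+C\{\rho/p+\log(np)/n\}.$$

PROOF. Take $J$ from Lemma 7, so that $\mathbb E\,\overline D(\check\Omega(Y^{(J)}),\Omega)=r(\Omega)$. Let $A$ be the best element of $\mathcal L(\check\Omega(Y^{(J)}))$, and let $\gamma'\in\Gamma$ be nearest to $\gamma_{P_1}$. For a bounded action, $t\mapsto D(tA,\Omega)$ is $Cp$-Lipschitz near $1$. With Lemma 8 this gives
$$D(\gamma_{P_1}A/\gamma',\Omega)\le\overline D(\check\Omega(Y^{(J)}),\Omega)+C/n .$$
The pilots, the candidates and $J$ are jointly independent of the held-out fold. Conditionally on them, apply Lemma 9 to the candidate $A/\gamma'$. Its penalty is at most $2\log J+C\log(np)$. Taking expectations and using Lemma 7 finishes the proof. □

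A round thus multiplies the contribution of the pilot error by $C/p$. Two rounds will suffice.

### 5.2. *Proof of Theorem 2.*

*A pilot from one fold.* Take one difference $Z$ from each block. Its direction is distributed as that of a $N(0,\Sigma)$ vector. Hence, for $x\ne0$, the variable $\log\{(x^TZ)^2/(e_1^TZ)^2\}$ has mean $\log(x^T\Sigma x/\Sigma_{11})$ and variance bounded by an absolute constant.

For $x=e_j$ and $x=e_j+e_k$, average these variables, clip the average to the bounded interval allowed by (A1), and exponentiate. Polarization then estimates each entry of $\Sigma/\Sigma_{11}$ with mean squared error at most $C/n$. Project the resulting matrix onto the symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$, and invert it. By (3.1), this pilot satisfies
$$\mathbb E\|\Delta_P\|_F^2\le Cp^2/n .$$

*A pilot from $q+1$ folds.* Run a round with the last fold held out. Compute $P_l$ as above from one of the first $q$ folds other than fold $l$. Since $P_1$ has eigenvalues in $[1/\kappa,\kappa]$, the matrix $\Omega/\gamma_{P_1}$ belongs to the closed convex set of pilots. Let $P$ be the Frobenius projection of $\hat A$ onto that set. Then
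$$\overline D_0(P,\Omega)\le\|\gamma_{P_1}\hat A-\Omega\|_F^2\le C\,D(\gamma_{P_1}\hat A,\Omega).$$
By (3.1) and Lemma 13,
$$\mathbb E\|\Delta_P\|_F^2\le C\{r(\Omega)+p/n+\log(np)/n\}. \tag{5.1}$$

*The final round.* For $l\le q$, compute $P_l$ by the preceding construction from the $q+1$ folds numbered $\{1,\dots,q+2\}\setminus\{l\}$. Run a round on folds $1,\dots,q$, holding out fold $q+3$. Call the output $\hat\Omega$. The independence requirements hold, so Lemma 13 and (5.1) give
$$\mathbb E\,\overline D(\hat\Omega,\Omega)\le(1+\varepsilon/2+C/p)\,r(\Omega)+C\log(np)/n .$$
For $p\ge n_0$ this is (2.1). □

### 5.3. *Proof of Theorem 3.*

Apply Theorem 2 with $D=D_2$ to the estimator of Proposition 10, using $\varepsilon/10$ in both. Then use $\overline D_0\le\|\Omega\|\,\overline D_2$. □

### 5.4. *Proof of Theorem 4.*

On $\mathcal K(s)$ we have $\omega_{jj}\le\|\Omega\|\le1/\underline k$, and concavity gives $\sum_jh_j\le s\log(ep^2/s)$. Under (2.3),
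$$s+\log(np)=o\{p+s\log(p^2/s)\}.$$
Theorem 3, followed by $\varepsilon\downarrow0$, proves the upper bound in (2.4).

A sample from any known scale mixture can be simulated from a Gaussian sample. It is therefore enough to prove the lower bound for $N(0,\Omega^{-1})$ data. We combine the van Trees inequality with a sparse three-point prior of the kind used for normal means [7].

*Step 1: fixing the scale.* Fix $\delta\in(0,1/4)$ with $(1+\delta)/(1-\delta)\le\kappa$. Consider
$$\Omega=\frac{I+B}{(1+\delta)\underline k},\qquad B=B^T,\quad\operatorname{tr}B=0,\quad\|B\|\le\delta .$$
These matrices lie in $\mathcal K$. Rescale the data so that the precision matrix is $I+B$. Given an estimator $\hat\Omega$, put $L=\min_{t\in\mathbb R}\|t\hat\Omega-I-B\|_F^2$. Then
$$\overline D_0(\hat\Omega,\Omega)\ge L/\{(1+\delta)\underline k\}^2.$$
We construct an estimator $\hat B$ with
$$\|\hat B-B\|_F^2\le(1+16\delta^2)L. \tag{5.2}$$
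If $\operatorname{tr}\hat\Omega=0$, then $L\ge p$, and $\hat B=0$ works. Otherwise, normalize $\hat\Omega=I+B'$ with $\operatorname{tr}B'=0$. Then
$$L=\min_t\{(t-1)^2p+\|tB'-B\|_F^2\}.$$
If $\|B'\|_F\le4\delta\sqrt p$, take $\hat B=B'$. The triangle and Cauchy–Schwarz inequalities give (5.2). If $\|B'\|_F>4\delta\sqrt p$, treating $t\le1/2$ and $t>1/2$ separately gives $L\ge\delta^2p\ge\|B\|_F^2$. So $\hat B=0$ works again.

*Step 2: the prior.* Put
$$\varrho=(1-\delta)s/p^2,\qquad \bar d=1+p\varrho,\qquad b^2=2(1-\delta)^3\log(1/\varrho)/n .$$
By (2.3), $\varrho\to0$ and $b^2\bar d\to0$.

If $s\le\sqrt p$, take $\Xi=0$. In this case $s\log(p^2/s)=o(p)$ and only the diagonal matters. Otherwise, let $\Xi$ be symmetric with zero diagonal and independent upper entries. Each entry equals $+1$ or $-1$ with probability $\varrho/2$ each, and is zero otherwise.

For a large constant $M=M(\delta)$, obtain $\Xi'$ by deleting all edges at vertices of degree greater than $M\bar d$. We call these vertices *trimmed*. Independently, let $y_1,\dots,y_p$ be i.i.d. with a smooth density on $[-\delta/4,\delta/4]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Let $\bar y$ be their mean. Our prior is the law of
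$$B=b\,\Xi'+\operatorname{diag}(y_j-\bar y),$$
conditioned on the event $\mathcal E$ that $\Xi$ has at most $s$ nonzero entries and $b\|\Xi'\|\le\delta/2$. Under it, $\Omega\in\mathcal K(s)$.

To control $\Xi'$ we use a theorem of Le, Levina and Vershynin [18]. Let $A$ be the adjacency matrix of a $G(p,d/p)$ graph, with $d\ge1$. With probability at least $1-1/p$, the following holds. If edges incident to any set of at most $10p/d$ vertices are deleted, and the resulting matrix $A'$ has maximal degree $d'$, then
$$\|A'-\mathbb EA\|\le C_1(\sqrt d+\sqrt{d'}),$$
where $C_1$ is absolute.

Suppose $s>\sqrt p$. By Chebyshev's inequality, a given degree exceeds $M\bar d-1$ with probability at most $1/\{(M-2)^2\bar d\}$. By Markov's inequality, at most $p/\bar d$ vertices are trimmed, except with probability $(M-2)^{-2}$.

If $p\varrho\ge2$, apply the cited theorem to the positive and the negative part of $\Xi$. Both are $G(p,\varrho/2)$ graphs, so their expectations cancel. If $p\varrho<2$, use $\|\Xi'\|\le M\bar d$. In both cases, $\|\Xi'\|\le C_M\sqrt{\bar d}$ with probability at least $1-(M-2)^{-2}-2/p$. Also, $\Xi$ has at most $s-2$ nonzero entries with probability tending to one.

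For $j\ne k$, let $\mathcal E_{jk}$ be the event that, for all three values of $\Xi_{jk}$, the event $\mathcal E$ holds and neither $j$ nor $k$ is trimmed. It depends only on the other entries of $\Xi$. Since $b^2\bar d\to0$, the preceding bounds show that its probability is eventually at least $1-\delta$ when $M$ is large. Conditioning on $\mathcal E\supset\mathcal E_{jk}$ can only increase this probability.

*Step 3: diagonal entries.* Condition on all prior variables except $y_j$. We have $\partial B_{jj}/\partial y_j=1-1/p$ and $\|\partial B/\partial y_j\|_F\le1$. The Fisher information of the sample about $y_j$ is therefore at most $n/\{2(1-\delta)^2\}$. The van Trees inequality [10] gives
$$\mathbb E(\hat B_{jj}-B_{jj})^2\ge\frac{(1-1/p)^2}{n/\{2(1-\delta)^2\}+I_0}=\frac{2(1-\delta)^2-o(1)}n. \tag{5.3}$$

*Step 4: off-diagonal entries.* Let $s>\sqrt p$. Condition on $y$ and on values of the other entries of $\Xi$ for which $\mathcal E_{jk}$ holds. Then $B_{jk}$ takes the values $0,b,-b$ with probabilities $1-\varrho,\varrho/2,\varrho/2$. Apart from $B_{kj}=B_{jk}$, the rest of $B$ is fixed. Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the three laws of the sample.

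All covariance matrices involved have norm at most $1/(1-\delta)$. The perturbation of the precision matrix has squared Frobenius norm $2b^2$. So, under $\mathbb P_\pm$, the log likelihood ratio $\Lambda=\log(d\mathbb P_\pm/d\mathbb P_0)$ satisfies
$$\mathbb E\Lambda\le\frac{nb^2}{2(1-\delta)^2}=(1-\delta)\log\frac1\varrho,\qquad \operatorname{Var}\Lambda\le\frac{nb^2}{(1-\delta)^2}\le2\log\frac1\varrho .$$
Let $\mathcal B=\{|\hat B_{jk}|>\delta b\}$. If $\mathbb P_0(\mathcal B)\ge2\varrho/\delta^2$, the conditional Bayes risk is at least $2(1-\varrho)\varrho b^2\ge\varrho b^2$. Otherwise, Chebyshev's inequality gives
$$\mathbb P_\pm(\mathcal B)\le\mathbb P_\pm\{\Lambda>(1-\delta/2)\log(1/\varrho)\}+2\varrho^{\delta/2}/\delta^2=o(1).$$
In either case the conditional risk is at least $(1-o(1))(1-\delta)^2\varrho b^2$, uniformly in the conditioning. Summing over ordered pairs yields
$$\sum_{j\ne k}\mathbb E(\hat B_{jk}-B_{jk})^2\ge(1-o(1))(1-\delta)^7\,\frac{2s\log(p^2/s)}n. \tag{5.4}$$
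Combine (5.2), (5.3) and (5.4), and let $\delta\downarrow0$. This proves the lower bound. □

## 6. Application to Other Structured Problems.

Theorem 2 does not use sparsity. It applies equally to banded, sparse or spiked scatter matrices and to a known graphical model, as long as (A1) holds.

For $\Theta\subset\mathcal K$ and $D\in\{D_1,D_2,D_3\}$, consider three minimax risks over $\Theta$ under $\overline D$:

- $\mathcal R_n^{G}$, for centered Gaussian data;
- $\mathcal R_n^{\xi}$, for a centered scale mixture with known mixing law;
- $\mathcal R_n^{E}$, for elliptical data with unknown location and radial law.

**Corollary 14.** *For $\varepsilon\in(0,1/2)$, $n,p\ge n_0$ and every $\Theta\subset\mathcal K$,*
$$\mathcal R_n^G\le\mathcal R_n^\xi\le\mathcal R_n^E\le(1+\varepsilon)\,\mathcal R^G_{\lfloor(1-\varepsilon)n\rfloor}+C\,\frac{\log(np)}n .$$
*The constants do not depend on $\Theta$.*

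PROOF. The first inequality follows by simulating the mixture from Gaussian data. The second is inclusion of models. The third is Theorem 2, applied to a nearly minimax Gaussian estimator. □

An exact Gaussian minimax constant for one of these losses is therefore also the elliptical constant, under two conditions. The Gaussian risk must be of larger order than $\log(np)/n$. Deleting a fraction $\varepsilon$ of the sample must change that risk asymptotically by a factor tending to one as $\varepsilon\downarrow0$.

## 7. Conclusion.

For well-conditioned matrices in high dimensions, an unknown location and generator cost only an arbitrarily small fraction of the sample and of the risk, plus a term of order $\log(np)/n$. This holds for three standard losses, measured up to scale. For the sparse class of [3], it leads to the exact minimax Frobenius risk under (2.3), with no condition on tails or on the maximal degree.

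Our procedure uses the eigenvalue bounds in (A1), and it searches lists of exponential size. We do not know whether the constant in (2.4) can be attained in polynomial time throughout the range (2.3).
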